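# Minimax Rates for Neural Network Sieve Estimators under Arbitrary Mixing and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Barron (1994) showed that single hidden layer artificial neural networks (ANNs) estimate a regression function at the root mean square rate $(n/\log n)^{-1/4}$ when its Fourier transform has a finite first moment. Chen and White (1999) obtained a rate $o_P(n^{-1/4})$ for ANN sieve extremum estimators with time series whose mixing coefficients are $O(j^{-\xi})$, $\xi>2$. For i.i.d. regression in $d$ variables with $s$ Fourier moments, Ma and Yang (2026) showed that the best root mean square rate is $n^{-(2s+d)/(4s+4d)}$ up to logarithms.

These results do not say how much dependence, or how heavy a tail, that rate can withstand, nor what happens in other norms.

We determine the minimax rate, up to a logarithmic factor, for every sequence of $\beta$-mixing coefficients, every integrable tail of the score, and every $L_p$ norm, $1\le p\le\infty$. It is attained, for general concave criteria, by an ANN sieve estimator that uses no knowledge of the mixing coefficients or the tails. For polynomial mixing and tails there is a critical index $p^*$ that depends on both, and for $p<p^*$ our bounds agree up to constants. With mixing exponent $\xi$ and tail exponent $\kappa$, the i.i.d. root mean square rate holds without logarithms if $1/\xi+2/\kappa<1$, and fails by a power of $n$ if $1/\xi+2/\kappa>1$. The results cover conditional means, conditional quantiles, and joint and conditional densities.

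## 1. Introduction

Neural networks are often fitted to economic and financial time series. Such series can have long memory and heavy tails, and the analyst rarely knows how long or how heavy. The fitted function may also be used in rarely visited states, about which a root mean square bound says little. This paper finds the accuracy attainable in these circumstances and constructs a network estimator that attains it.

We work with the targets of Barron (1993), whose Fourier transforms have a finite moment of order $s$. For integer $s\ge1$, Chen and White (1999, Theorem 3.1) (CW) combined the approximation method of Makovoz (1996) with the sieve theory of Chen and Shen (1998). Their root mean square rate is
$$(n/\log n)^{-(1+2\alpha/d^*)/[4(1+\alpha/d^*)]},\tag{1.1}$$
where $\alpha\le1$ and $d^*\in\{d,d+1\}$ depend on the activation function.

Siegel and Xu (2022) later obtained the sharp $L_2$ approximation rate $r^{-1/2-s/d}$ with $r$ cosine units. Ma, Siegel and Xu (2022) extended it to the uniform norm up to a logarithm. On this basis Ma and Yang (2026) showed that deep ReLU least squares, with i.i.d. light-tailed data, attains
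$$\varepsilon_n\equiv n^{-(1+2s/d)/[4(1+s/d)]}\tag{1.2}$$
up to logarithms, and that this is optimal up to logarithms. Voigtlaender (2022) treated $L_p$ recovery of these targets from noiseless samples. Deb and Mukherjee (2024) gave upper bounds for empirical risk minimizers under slow mixing. We know of no published minimax theory for these targets under dependence.

We provide one. Its main tool is a covering bound for functions that are large only on a small set. The bound yields a short list of regions such that any error is large, and of constant sign, on one of them. The estimator is the network whose fit is hardest to improve by a shift on one of these regions, with improvement decided by a majority of time blocks.

Several ingredients are borrowed. Estimation through tests follows Birgé (2006). Checking a fit on many regions follows Nemirovski (1985), who also found a critical $p$ for Sobolev classes, and Davies and Kovac (2001). Voting over blocks is the median-of-means principle, used for mixing data by Lerasle and Oliveira (2011) and for risk minimization by Lugosi and Mendelson (2020). The integral that combines mixing and tails comes from Rio (1993) and Doukhan, Massart and Rio (1994).

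Section 2 gives the approximation and covering results. Section 3 gives the convergence rates and examples, Section 4 the lower bound, and Section 5 concludes. All proofs are in the Appendix.

## 2. Approximation and Localized Covering Results

Let $S=[0,1]^d$, let $\|\cdot\|_p$ be the norm of $L_p(S)$, and put $\langle a\rangle=\max(1,|a|)$. For real $s>0$, let $F^s(B)$ be the set of real functions on $S$ of the form
$$f(x)=\int e^{ia^Tx}\,d\sigma(a),\qquad \int\langle a\rangle^s\,d|\sigma|(a)\le B .$$
Write
$$\gamma=d/(2s+d),\qquad \lambda(v)=2+\log(1/v),$$
so that $\varepsilon_n^{2+2\gamma}=1/n$. Throughout, $n\ge2$, and the positive constants $c,C$ may change from line to line. A number is *dyadic* if it belongs to $\{1,\frac12,\frac14,\dots\}$.

**Assumption A:** *The activation function $\psi$ is Borel, and finite linear combinations of the functions $u\mapsto\psi(au+b)$ approximate $\cos u$ uniformly on every compact interval.*

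This holds for the Heaviside function and for every continuous nonpolynomial $\psi$ (Leshno et al., 1993). Fix such a combination $\Psi_n$ with $|\Psi_n(u)-\cos u|\le1/n$ for $|u|\le\sqrt d\,n^{1/s}+\pi$. Our sieve is
$$G_n=\Big\{\sum_{j=1}^{r_n}c_j\langle a_j\rangle^{-s}\Psi_n(a_j^Tx+b_j):\ |a_j|\le n^{1/s},\ |b_j|\le\pi,\ \sum_j|c_j|\le\bar B\Big\}.\tag{2.1}$$
Its members are single hidden layer $\psi$-networks. It has the form of CW's sieve, with each unit replaced by a group of units with tied weights. The first lemma is a version of the result of Ma, Siegel and Xu (2022).

**Lemma 2.1:** *There is $C_*=C_*(s,d)\ge1$ such that the following holds if $\bar B\ge C_*B$ and $r_n\ge C_*n^{d/(2s+2d)}\log n$. Each $f\in F^s(B)$ has an approximant $\pi_nf\in G_n$ with $\|f-\pi_nf\|_\infty\le C\varepsilon_n$. Each member of $G_n$ is within uniform distance $\bar B/n$ of a member of $F^s(\bar B)$.*

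We fix such $\bar B$ and $r_n$. Diameters below are in the uniform norm.

**Theorem 2.2:** *There is $C_0=C_0(s,d)\ge2$ with the following property. For $B,K>0$ there is $C=C(s,d,B,K)$ such that, for all $\delta>0$ and $0<v\le1$, the class*
$$\mathcal H(\delta,v)=\Big\{h\in F^s(B):\int_S(|h|-\delta)_+\le Kv\lambda(v)\delta\Big\}$$
*is covered by at most $\exp\{Cv^{1-\gamma}\delta^{-2\gamma}\lambda(v)^2\}$ sets of diameter at most $C_0\delta$. The whole ball $F^s(B)$ is covered by at most $\exp(C\delta^{-2\gamma})$ such sets.*

The exponent for the whole ball is known; see the discussion in Voigtlaender (2022). The point of the theorem is the factor $v^{1-\gamma}$, which holds although the set where $h$ is large is arbitrary and unknown.

Now fix $p\in[1,\infty]$ and put $\varphi(v)=[v\lambda(v)^2]^{1/p}$. This function is nondecreasing on $(0,1]$ and at most 4.

**Corollary 2.3:** *There is $C_1=C_1(s,d,p,\bar B)$ with the following property. Put*
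$$M(\delta,v)=C_1v^{1-\gamma}\delta^{-2\gamma},$$
*and call a dyadic pair $(\delta,v)$ a* scale *if $M(\delta,v)\ge1$. To each scale one can assign a family $\mathcal A(\delta,v)$ of Borel subsets of $S$ such that:*

*(a) the family has at most $\exp\{M(\delta,v)\lambda(v)^2\}$ members, each of volume at least $v/2$;*

*(b) for every nonzero $h\in F^s(2\bar B)$ there are a scale, a set $A\in\mathcal A(\delta,v)$ and a sign $e$ with $eh\ge3\delta$ on $A$ and $\|h\|_p\le C\varphi(v)\delta$.*

## 3. Improved Convergence Rates for ANN Sieve Estimators

Let $1=\beta(0)\ge\beta(1)\ge\cdots$ be any sequence tending to zero. Let $Q:(0,1)\to[1,\infty)$ be any nonincreasing integrable function.

**Assumption 3.1:** *$\{Z_t\}$ is strictly stationary, and its $\beta$-mixing coefficient at lag $j$ is at most $\beta(j)$. The network input $X_t$ is a subvector of $Z_t$ with values in $S$ and with density at least $c_0>0$ on $S$.*

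**Assumption 3.2:** *The target $\theta_o$ belongs to $F^s(B)$. The measurable criterion $l(z,u)$ satisfies the following for $u,u'\in I=[-2\bar B-2,2\bar B+2]$:*

*(a) $l(z,\cdot)$ is concave;*

*(b) $E[l(Z_t,\theta_o(X_t))-l(Z_t,u)\mid X_t]\ge c_1(u-\theta_o(X_t))^2$, with $c_1>0$;*

*(c) $|l(z,u)-l(z,u')|\le c_2U(z)|u-u'|$, where $P(U(Z_t)>Q(w)\mid X_t)\le w$ for $0<w<1$.*

We now define the estimator. For each scale put
$$J=\lceil M(\delta,v)\lambda(v)^2\rceil,\qquad m=\lfloor n/(2J)\rfloor .$$
If $m\ge1$, cut the first $2Jm$ observations into consecutive blocks of length $m$. Let $L^{(i)}(\theta)$, $i\le J$, be the average of $l(Z_t,\theta(X_t))$ over the $i$-th odd-numbered block. The scale *rejects* $\theta$ if $m\ge1$ and, for some $A\in\mathcal A(\delta,v)$ and some sign $e$,
$$L^{(i)}(\theta+2e\delta1_A)>L^{(i)}(\theta+e\delta1_A)\quad\text{for more than half of the } i.$$
In words, the criterion is still rising after $\theta$ has been shifted by $\delta$ on $A$. With $\max\emptyset=0$, define
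$$D_n(\theta)=\max\{\varphi(v)\delta:(\delta,v)\text{ rejects }\theta\},\qquad \tilde\theta_n\in\arg\min_{\theta\in G_n}D_n(\theta).\tag{3.1}$$
To ensure measurability, we minimize over a finite subset of $G_n$ for which Lemma 2.1 still holds. One exists because $F^s(B)$ is totally bounded. The estimator depends on $s,d,p,\bar B$ and $l$. It does not depend on $\beta$, $Q$, $c_0$, $c_1$ or $c_2$.

To state the rate, let $q(u)=\#\{j\ge0:\beta(j)>u\}$ for $0<u<1$. For $0<v\le1$ and real $m>0$, put
$$\Delta(v,m)=\inf_{0\le w\le1}\Big\{\int_0^wQ(u)\,du+\Big[\frac1{mv}\int_w^1q(vu)Q(u)^2\,du\Big]^{1/2}\Big\}.$$
This is the accuracy with which $m$ consecutive observations determine a mean over a region of probability $v$. We balance it against the approximation error of $M$ terms on such a region:
$$\delta_n(v)=\sup_{M\ge1}\min\{v^{s/d}M^{-1/2-s/d},\ \Delta(v,n/M)\}.\tag{3.2}$$
Finally, put
$$R_n(p)=\sup_{0<v\le1}v^{1/p}\delta_n(v),\qquad \bar R_n(p)=\sup_{0<v\le1}v^{1/p}\lambda(v)^{1+2/p}\delta_n(v).$$

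**Theorem 3.1:** *Suppose Assumptions A, 3.1 and 3.2 hold, and let $1\le p\le\infty$. For all $n\ge2$ and $K>0$,*
$$P\big(\|\tilde\theta_n-\theta_o\|_p>K\bar R_n(p)\big)\le C/K,\qquad \bar R_n(p)\le CR_n(p)(\log n)^{1+2/p}.$$
*The constant $C$ depends only on $s,d,p,\bar B,c_0,c_1,c_2$.*

Section 4 shows that no estimator improves on $R_n(p)$, whatever $\beta$ and $Q$ are. For polynomial mixing and tails the rate is explicit.

**Corollary 3.2:** *Let $\beta(j)=\min(1,\beta_0j^{-\xi})$ and $Q(w)=Q_0w^{-1/\kappa}$, where $\beta_0,\xi>0$, $Q_0\ge1$, $1<\kappa\le\infty$ and $1/\xi+2/\kappa\ne1$. Put*
$$b=\min\Big\{\frac12,\ \frac{1-1/\kappa}{1+1/\xi}\Big\},\qquad p^*=\frac{2s+d+2bd}{b\,[d+(2s+d)/\xi]}>1 .$$

*(a) If $p<p^*$, then $\bar R_n(p)\asymp R_n(p)\asymp n^{-b(2s+d)/(2s+d+2bd)}$.*

*(b) If $p\ge p^*$, then $R_n(p)\asymp n^{-b(s+d/p)/[s+bd(1+1/\xi)]}$.*

There are two cases to distinguish.

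If $1/\xi+2/\kappa<1$, then $b=1/2$ and
$$\|\tilde\theta_n-\theta_o\|_p=O_P(\varepsilon_n)\quad\text{for }p<p^*=\frac{4(s+d)}{d+(2s+d)/\xi}.\tag{3.3}$$
Here $p^*>2$. Compared with (1.1), the ratio $\alpha/d^*$ becomes $s/d$, the logarithm disappears, and the norm is stronger. Dependence does not affect the root mean square rate in this case, but it does determine $p^*$ and the rates beyond $p^*$.

If $1/\xi+2/\kappa>1$, the root mean square rate is slower than $\varepsilon_n$ by a power of $n$. It is slower than $n^{-1/4}$ once $d(1-2b)>2s(4b-1)$. For example, with $\xi=3$ and $\kappa=5/2$ this happens for $d>16s$. Thus $\xi>2$ and more than two moments do not suffice for any estimator to achieve, uniformly, the rate on which CW base plug-in inference. With bounded scores and $\xi<1$ we have $p^*<2$, so even the $L_1$ and $L_2$ rates differ.

The next result connects (3.1) with the extremum estimators of CW. Let $L_n(\theta)=n^{-1}\sum_{t\le n}l(Z_t,\theta(X_t))$.

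**Theorem 3.3:** *Suppose Assumptions A, 3.1 and 3.2(b),(c) hold with $Q$ bounded and $\beta(j)=O(j^{-\xi})$, $\xi>1$. Suppose also that $X_t$ has a bounded density, and that the reverse of inequality 3.2(b) holds with some constant. Then an estimator $\hat\theta_n\in G_n$ satisfies*
$$L_n(\hat\theta_n)\ge\sup_{G_n}L_n-O_P(\varepsilon_n^2)$$
*if and only if $\|\hat\theta_n-\theta_o\|_2=O_P(\varepsilon_n)$.*

Under these conditions every approximate sieve extremum estimator has the rate (1.2), with or without concavity. For concave criteria and $2\le p<p^*$, the estimator $\tilde\theta_n$ is itself an approximate sieve extremum estimator.

**Example 3.4:** *Conditional mean, conditional quantile.* For $\theta_o(X_t)=E[Y_t\mid X_t]$, take $l=yu-u^2/2$ and $U=\max(1,|y|)$. Assumption 3.2(b) holds with equality and $c_1=1/2$. If $E[|Y_t|^\kappa\mid X_t]$ is bounded for some $\kappa>1$, Markov's inequality gives $Q(w)=Q_0w^{-1/\kappa}$. The errors may be serially correlated and may have infinite variance.

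For the $\tau$-quantile, take $l=-(y-u)(\tau-1\{y<u\})$ and $U=Q=1$. Assumption 3.2(b) holds if the conditional density of $Y_t$ is bounded below within a fixed distance of $\theta_o(X_t)$.

**Example 3.5:** *Joint density, conditional density.* Let the observation $V_t$ have density $e^{\theta_o}$ on $S$. Toss independent fair coins $T_t\in\{0,1\}$. Put $X_t=V_t$ if $T_t=1$, and let $X_t$ be an independent uniform draw otherwise. This does not increase the mixing coefficients. For $l=Tu-(1-T)e^u$,
$$E[l\mid X_t]=\frac{e^{\theta_o(X_t)}u-e^u}{1+e^{\theta_o(X_t)}},$$
which is strongly concave on $I$ with maximum at $\theta_o(X_t)$. Our assumptions therefore hold with $Q=1$.

For a conditional density $e^{\theta_o}$, redraw only the response coordinate. The same computation applies when the conditioning variables have a density bounded below.

## 4. Optimality of the Rates

Let $\mathcal P(\beta,Q)$ be the set of laws of processes $\{(Y_t,X_t)\}$ that satisfy Assumption 3.1 with $X_t$ uniform on $S$, and for which
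$$P(|Y_t|>Q(w)\mid X_t)\le w\quad(0<w<1),\qquad \theta_o=E[Y_t\mid X_t=\cdot\,]\in F^s(B).$$
By Example 3.4, Theorem 3.1 holds uniformly over this class.

**Theorem 4.1:** *There is $c=c(s,d,B)>0$ such that, for all $\beta,Q,n$, all $p\in[1,\infty]$ and every estimator $\hat\theta_n$,*
$$\sup_{P\in\mathcal P(\beta,Q)}P\big(\|\hat\theta_n-\theta_o\|_p\ge cR_n(p)\big)\ge1/8 .$$

In the least favorable process, observations that fall in a small region are repeated for a long time, and the largest responses are repeated longest. Such episodes are rare, so they add little to the mixing coefficients. Yet they carry all the information about $\theta_o$ on that region.

Processes with long holding times were used by Doukhan, Massart and Rio (1994) to show that their central limit condition is sharp. We use an infinite-server construction (see Cox, 1984), because it can meet any prescribed mixing bound. Sums of bumps in $F^s(B)$ were used for sampling lower bounds by Voigtlaender (2022).

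## 5. Conclusion

The single expression $R_n(p)$ describes how Fourier smoothness, dependence, tails and the choice of norm limit nonparametric estimation. A one hidden layer sieve estimator attains it without knowing the dependence or the tails. The match is up to constants in Corollary 3.2(a), and within $(\log n)^{1+2/p}$ in general.

We have not closed that logarithmic gap. Our criteria cover CW's three targets, but not every criterion allowed by their high-level conditions, and we require an input density bounded below. Our networks may be wider than theirs, $s$ and a bound on $B$ are taken as known, and we do not claim that (3.1) can be computed efficiently.

## 6. Appendix

We use three standard facts.

**(F1)** (Berbee, 1979.) Take finitely many blocks of $\{Z_t\}$ separated by gaps of at least $k$ time points. On an enlarged probability space there are independent blocks with the same marginal laws, each differing from its original with probability at most $\beta(k)$.

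**(F2)** (Rio, 1993.) If $Q_f(u)=\inf\{y\ge0:P(|f(Z_0)|>y)\le u\}$, then
$$|\mathrm{Cov}(f(Z_0),f(Z_j))|\le2\int_0^{\beta(j)}Q_f^2 .$$

**(F3)** For real $N>0$, at most $\exp\{CN\log(2+D/N)\}$ points of $\mathbb Z^D$ have $\ell_1$ norm at most $N$. Indeed, their number is at most $2^k\binom{D+k}{k}$ with $k=\lfloor N\rfloor$.

**Proof of Lemma 2.1:** We use a lattice expansion, as in Siegel and Xu (2022). Take a smooth $\chi$, compactly supported in $(-\pi,\pi)^d$ and equal to 1 on $S$. The Fourier coefficients of $e^{ia^Tx}\chi(x)$ are constant multiples of $\hat\chi(k-a)$, and
$$\sum_{k\in\mathbb Z^d}\langle k\rangle^s|\hat\chi(k-a)|\le C\langle a\rangle^s .$$
Integrating against $\sigma$ and taking real parts gives, on $S$,
$$f(x)=\sum_k(\alpha_k\cos k^Tx+\alpha_k'\sin k^Tx),\qquad \sum_k\langle k\rangle^s(|\alpha_k|+|\alpha'_k|)\le C'B,\tag{A.1}$$
with $C'=C'(s,d)$.

Let $\Lambda=n^{1/(2s+2d)}$. Keep the $O(\Lambda^d)$ terms with $\langle k\rangle\le\Lambda$. Drop those with $\langle k\rangle>n^{1/s}$, at a cost of $C'B/n$. The remainder equals $C'B\,EV$, where the random function $V$ is zero or $\pm\langle k\rangle^{-s}$ times one of the remaining sines and cosines. In particular $|V|\le\Lambda^{-s}$.

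Average $\lceil\Lambda^d\log n\rceil$ independent copies of $V$. Hoeffding's inequality on a grid of mesh $n^{-1-1/s}$ gives a realization within $C\Lambda^{-s-d/2}+C/n\le C\varepsilon_n$ of $EV$, uniformly on $S$. The weighted coefficients of all retained terms sum to at most $2C'B$.

Finally, exchanging $\cos$ and $\Psi_n$ in (2.1) changes a function by at most $\bar B/n$. This proves both assertions. □

**Lemma A:** *For $\nu\ge1$, let $\mathcal T_\nu$ be the convex hull of $\pm\cos k^Tx$ and $\pm\sin k^Tx$, $k\in\mathbb Z^d$, $|k|\le\nu$. For $\eta>0$, it is covered by at most $\exp\{C\eta^{-2}\log^2(2+\nu^d\eta^2)\}$ sets of diameter at most $4\eta$ in the uniform norm on $\mathbb R^d$.*

**Proof:** One set suffices if $\eta\ge1$, so let $\eta<1$. By Bernstein's derivative inequality, there is a grid of $O(\nu^d)$ points on which every trigonometric polynomial with these frequencies attains at least half its uniform norm. Let $D\asymp\nu^d$ bound both the size of this grid and the number of sines and cosines. Put
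$$w=\log(2+D\eta^2),\qquad N=\lceil4\eta^{-2}w\rceil .$$

We use Maurey's sampling argument (Pisier, 1981) and record its errors. Write $T\in\mathcal T_\nu$ as the mean of a random signed sine or cosine, and let $\bar V$ be the average of $N$ independent copies. At each grid point $x$, let $z(x)$ be $(T-\bar V)(x)/\eta$ rounded toward zero. Hoeffding's inequality gives $P(|z(x)|\ge j)\le2e^{-2j^2w}$. Hence
$$E\sum_x|z(x)|\le CDe^{-w}\le C\eta^{-2}.$$

Choose a realization with $\|z\|_{\ell_1}\le C\eta^{-2}$. Label $T$ by $z$ and by the integer coefficient vector of $N\bar V$. Two polynomials with the same label differ by at most $2\eta$ on the grid, and so by at most $4\eta$ everywhere. By (F3), the logarithm of the number of labels is at most $CN\log(2+D/N)\le C\eta^{-2}w^2$. □

**Proof of Theorem 2.2:** By scaling we may take $B=1$. One set suffices if $\delta\ge1$, so let $\delta<1$. Put
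$$\Lambda=\lceil(v\delta^2)^{-1/(2s+d)}\rceil,\qquad M_0=(\delta\Lambda^s)^{-2}\asymp v\Lambda^d\asymp v^{1-\gamma}\delta^{-2\gamma}.$$
Partition $S$ into $\Lambda^d$ equal cubes. Let $\Pi$ be the $L_2$ projection, on each cube, onto polynomials of degree less than $\bar s=\lfloor s\rfloor+1$. Its operator norm in $L_\infty$ depends only on $s$ and $d$. We cover $h-\Pi h$ and $\Pi h$ separately.

*Step 1: the residual.* Group (A.1) by $\nu/2<\langle k\rangle\le\nu$, for $\nu=1,2,4,\dots$. This gives $h=\sum_\nu h_\nu$ with $h_\nu\in C\nu^{-s}\mathcal T_\nu$. If $T$ has frequencies at most $\nu$, Taylor's formula and Bernstein's derivative inequality give
$$\|T-\Pi T\|_\infty\le C\min\{1,(\nu/\Lambda)^{\bar s}\}\sup_{\mathbb R^d}|T| .$$
Put $\omega_\nu=\min(\nu/\Lambda,\Lambda/\nu)^{\min(s,\bar s-s)/2}$. Then $\sum_\nu\omega_\nu\le C$ and $\nu^{-s}\min\{1,(\nu/\Lambda)^{\bar s}\}\le\Lambda^{-s}\omega_\nu^2$. In particular, for any positive integer $\Lambda$ and any $h\in F^s(1)$,
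$$\|h-\Pi h\|_\infty\le C\Lambda^{-s}.\tag{A.2}$$

Apply Lemma A to each $\mathcal T_\nu$ with $\eta_\nu=\delta\Lambda^s/\omega_\nu$. Only finitely many $\nu$ need more than one set. If two functions fall in the same set for every $\nu$, their residuals differ by at most $C\sum_\nu\Lambda^{-s}\omega_\nu^2\eta_\nu\le C\delta$. Since $\Lambda^d/M_0\asymp1/v$, the logarithm of the number of combinations is at most
$$CM_0\sum_\nu\omega_\nu^2\log^2\Big(2+\frac{\nu^d}{M_0\omega_\nu^2}\Big)\le CM_0\sum_\nu\omega_\nu^2\big[\lambda(v)+|\log(\nu/\Lambda)|\big]^2\le CM_0\lambda(v)^2 .$$

*Step 2: the projection.* Write $h=h'+h''$ with $h'=\mathrm{sign}(h)(|h|-\delta)_+$. Then $\|\Pi h''\|_\infty\le C\delta$. On each cube, expand $\Pi h'$ in a rescaled copy of a fixed orthonormal polynomial basis of the unit cube. There are $O(\Lambda^d)$ coefficients, and their absolute values sum to at most
$$C\Lambda^d\|h'\|_1\le CK\Lambda^dv\lambda(v)\delta .$$
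Rounding them toward zero to multiples of $\delta$ changes $\Pi h'$ by at most $C\delta$. By (F3), there are at most $\exp\{CM_0\lambda(v)^2\}$ rounded vectors.

The diameters in both steps do not depend on $K$. This proves the first assertion.

*Step 3: the whole ball.* Take a subset of $F^s(B)$ of diameter at most $2C_0\delta$ and subtract one of its members. The result lies in $\mathcal H(\delta,1)$ with $(2B,C_0)$ in place of $(B,K)$. So passing from diameter $2C_0\delta$ to $C_0\delta$ adds at most $C\delta^{-2\gamma}$ to the logarithm of the covering number. Summing the geometric series completes the proof. □

**Proof of Corollary 2.3:** We first show the following.

(∗) *If $h\in F^s(2\bar B)$ and $0<y\le\|h\|_\infty$, then for some sign $e$ we have $eh\ge y/2$ on a dyadic cube of volume at least $cy^{d/s}$.*

By (A.2), there is a power of two $\Lambda\le Cy^{-1/s}$ with $\|h-\Pi h\|_\infty\le y/8$. Then $\|\Pi h\|_\infty\ge7y/8$. On each cube, the polynomial $\Pi h$ has gradient at most $C\Lambda\|\Pi h\|_\infty$. Hence $e\Pi h\ge5y/8$ on a dyadic subcube of side at least $c/\Lambda$. This proves (∗).

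Put $K_0=\max(6C_0,2\bar B)$. To a level $0<y\le2\bar B$ we associate the dyadic $\delta$ with $y/(2K_0)<\delta\le y/K_0$. Note that $v\ge c\delta^{d/s}$ implies $v^{1-\gamma}\delta^{-2\gamma}\ge c^{1-\gamma}$. Such a pair is therefore a scale when $C_1$ is large.

*Case $p=\infty$.* Let $\mathcal A(\delta,v)$ consist of the dyadic cubes of volume $v$. There are at most $1/v$ of them. Apply (∗) with $y=\|h\|_\infty$.

*Case $p<\infty$.* Let $h^*(u)$ be the largest $y\ge0$ such that $\{|h|\ge y\}$ has volume at least $u$. Choose a dyadic $v$ maximizing $\varphi(v)h^*(v)$, and put $y=h^*(v)>0$. Then
$$h^*(u)\le2y\varphi(v)/\varphi(u),\qquad0<u\le1.\tag{A.3}$$
Since $\int_0^wdu/[u\lambda(u)^2]=1/\lambda(w)$, it follows that $\|h\|_p\le2y\varphi(v)\le C\varphi(v)\delta$.

Let $w\ge v$ be the volume of $\{|h|>\delta\}$. By (A.3), $\varphi(w)\le4K_0\varphi(v)$. Because $\lambda(v)\le\lambda(w)[1+\log(w/v)]$, this forces $w\le Cv$. By (∗), $w\ge c\delta^{d/s}$, so $(\delta,v)$ is a scale.

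For $u\le w$ we have $\varphi(v)/\varphi(u)\le w\lambda(w)^2/[u\lambda(u)^2]$. Thus (A.3) gives
$$\int_S(|h|-\delta)_+\le\int_0^wh^*\le2yw\lambda(w)\le Kv\lambda(v)\delta,$$
where $K$ depends only on $p$ and $K_0$. So $h$ belongs to the class $\mathcal H(\delta,v)$ with parameters $(2\bar B,K)$.

For each scale, cover this class as in Theorem 2.2 and pick a member $g$ of the class from each covering set. Let $\mathcal A(\delta,v)$ consist of those sets $\{\pm g\ge4C_0\delta\}$ whose volume is at least $v/2$. Part (a) holds for large $C_1$.

For (b), take $g$ with $\|g-h\|_\infty\le C_0\delta$. For one sign $e$, the set $\{eh\ge y\}$ has volume at least $v/2$. It is contained in $A=\{eg\ge4C_0\delta\}$, and $eh\ge3C_0\delta\ge3\delta$ on $A$. □

**Lemma B:** *(a) $\Delta$ is nonincreasing in each argument, and $\Delta(v,m/k^2)\le k\Delta(v,m)$ for $k\ge1$. Also $\delta_n(1)\ge\varepsilon_n/2$.*

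*(b) If $\Delta(v,m)<\eta<1/2$, then $1\le q(2v\eta)\le m$.*

*(c) Let $|f(Z_t)|\le U(Z_t)1_A(X_t)$ and $\mu=P(X_t\in A)>0$. For every integer $m\ge1$,*
$$E\Big|m^{-1}\sum_{t=1}^mf(Z_t)-Ef(Z_0)\Big|\le C\mu\,\Delta(\mu,m),$$
*where $C$ is an absolute constant.*

**Proof:** (a) The first two claims follow from the definition. Since $q,Q\ge1$, we have $\Delta(1,m)\ge\frac12\min(1,m^{-1/2})$. Now take $M=n^{d/(2s+2d)}$ in (3.2).

(b) Choose $w$ for which the expression defining $\Delta$ is less than $\eta$. As $Q\ge1$, we have $w<\eta$. Therefore
$$\eta^2>\frac1{mv}\int_\eta^{2\eta}q(vu)\,du\ge\frac{\eta\,q(2v\eta)}{mv},$$
and so $q(2v\eta)\le mv\eta\le m$.

(c) Assumption 3.2(c) gives $Q_f(u)\le Q(u/\mu)$ for $u<\mu$, and $Q_f(u)=0$ for $u\ge\mu$. It suffices to bound the left side by $C\mu$ times the expression defining $\Delta(\mu,m)$, for each $w>0$.

If $w\ge1/2$, use $2E|f|\le4\mu\int_0^wQ$. Otherwise, let $g$ be $f$ clipped to $[-Q(2w),Q(2w)]$. Then $E|f-g|\le2\mu\int_0^wQ$.

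Cut $1,\dots,m$ into stretches of length $k=q(2\mu w)$, the last possibly shorter. Note that $\beta(k)\le2\mu w$. Apply (F1) to the odd stretches and, separately, to the even ones. The average of $g$ changes in mean absolute value by at most
$$2Q(2w)\beta(k)\le4\mu\int_0^wQ .$$
By (F2), the variance of the sum of $g$ over a stretch, divided by its length, is at most
$$4\sum_{j<k}\int_0^{\beta(j)}Q_g^2\le4\mu\int_0^1q(\mu\bar u)Q(\bar u)^2\,du\le8\mu\int_w^1q(\mu u)Q(u)^2\,du,$$
where $\bar u=\max(u,2w)$. Add the variances within each of the two groups of independent stretches and apply the Cauchy–Schwarz inequality. □

**Proof of Theorem 3.1:** Write $\bar R=\bar R_n(p)$, and let $K$ exceed a sufficiently large constant. Call a scale *large* if $\varphi(v)\delta>K\bar R$. By Lemma B(a), a large scale has $\delta\ge K\varepsilon_n/8$. So $\delta$ exceeds both approximation errors in Lemma 2.1.

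*Step 1: blocks at large scales are long enough.* Fix a large scale. Put $M=M(\delta,v)$ and $v'=c_0v/2$. The definition of $\bar R$ gives
$$\delta_n(v')\le\frac{C\bar R}{\varphi(v)\lambda(v)}\le\frac{C\delta}{K\lambda(v)} .$$
On the other hand, $(v')^{s/d}M^{-1/2-s/d}$ is a fixed multiple of $\delta$, and so exceeds $\delta_n(v')$. By (3.2), this forces $\Delta(v',n/M)\le\delta_n(v')$.

Since $J\le2M\lambda(v)^2$, Lemma B(a) gives $\Delta(v',n/(4J))<\eta$, where $\eta=C\delta/K<1/2$. Lemma B(b) then gives $n/(4J)\ge q(2v'\eta)\ge1$, so that $m\ge n/(4J)$. Hence
$$m\ge1,\qquad\Delta(v',m)\le C\delta/K,\qquad\beta(m)\le Cv\delta/K.\tag{A.4}$$

*Step 2: the votes at $\theta_o$.* Let $\Omega$ be the event that, for every large scale, every $A\in\mathcal A(\delta,v)$ and every sign $e$,
$$L^{(i)}(\theta_o+e\delta1_A)<L^{(i)}(\theta_o)\quad\text{for more than half of the }i.\tag{A.5}$$
We show that $P(\Omega^c)\le C/K$. Fix a large scale, a set $A$ and a sign $e$, and put
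$$f(Z)=\frac{l(Z,\theta_o(X)+e\delta)-l(Z,\theta_o(X))}{c_2\delta}\,1_A(X).$$
Here $\mu=P(X\in A)\ge v'$, $|f|\le U1_A$ and $Ef\le-c\delta\mu$. By Lemma B(c), (A.4) and Markov's inequality, a given block violates the inequality in (A.5) with probability at most $C/K$.

Apply (F1) once to the $J$ blocks of this scale. The probability that at least $J/4$ of them differ from their independent copies is at most $4\beta(m)$. There are at most $2\exp(J)$ choices of $(A,e)$. The probability that, for one of these choices, at least $J/4$ of the independent copies violate the inequality is at most
$$2\exp(J)\,2^J(C/K)^{J/4}\le(C'K^{-1/4})^J .$$
Outside these two events, (A.5) holds at this scale.

It remains to sum over scales. By (A.4), the terms $4\beta(m)$ sum to at most $C/K$. Since $J\ge M\lambda(v)^2\ge4$, the other terms sum to at most
$$CK^{-1}\sum_{\text{scales}}\exp\{-M\lambda(v)^2\}.$$
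This series converges, because $M\lambda(v)^2\ge M+\lambda(v)^2-1$ and, for each $v$, the values $M\ge1$ form a geometric progression with ratio $2^{2\gamma}$.

*Step 3: concavity.* Work on $\Omega$, at a large scale. By concavity, $l(z,u+e\delta)-l(z,u)$ is nonincreasing in $eu$. So in every block where the inequality in (A.5) holds,
$$L^{(i)}(\theta'+e\delta1_A)<L^{(i)}(\theta')\quad\text{whenever }e(\theta'-\theta_o)\ge0\text{ on }A,\tag{A.6}$$
provided all arguments lie in $I$, as they do below.

Taking $\theta'=\pi_n\theta_o+e\delta1_A$ shows that no large scale rejects $\pi_n\theta_o$. Therefore
$$D_n(\tilde\theta_n)\le D_n(\pi_n\theta_o)\le K\bar R.\tag{A.7}$$

Choose $g\in F^s(\bar B)$ within $\bar B/n$ of $\tilde\theta_n$, and put $h=g-\theta_o\in F^s(2\bar B)$. If $h\ne0$, take the scale, set and sign given by Corollary 2.3(b). Suppose that this scale is large. Then $e(\tilde\theta_n-\theta_o)\ge2\delta$ on $A$. By (A.6) with $\theta'=\tilde\theta_n-2e\delta1_A$, the scale rejects $\tilde\theta_n$ with sign $-e$. This contradicts (A.7).

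Thus $\|h\|_p\le CK\bar R$, and hence $\|\tilde\theta_n-\theta_o\|_p\le CK\bar R$ on $\Omega$. Renaming $K$ and enlarging $C$ gives the first assertion for all $K>0$.

For the second assertion, note that $\lambda(v)\le C\log n$ when $v\ge n^{-d/s}$. For smaller $v$,
$$\lambda(v)^3\delta_n(v)\le\lambda(v)^3v^{s/d}\le Cn^{-1/2}\le CR_n(p).\qquad\square$$

**Proof of Corollary 3.2:** Here $q(u)\asymp u^{-1/\xi}$. With $N=mv^{1+1/\xi}$,
$$\Delta(v,m)\asymp\inf_w\Big\{w^{1-1/\kappa}+\Big[N^{-1}\int_w^1u^{-1/\xi-2/\kappa}\,du\Big]^{1/2}\Big\}\asymp\min(1,N^{-b}).$$
For $N\le1$ this order is attained at $w=1$. For $N>1$ it is attained at $w=0$ if $1/\xi+2/\kappa<1$, and at $w=N^{-\xi/(1+\xi)}$ otherwise.

Let $v_n=n^{-bd/[s+bd(1+1/\xi)]}$. For $v\le v_n$, the order of the supremum in (3.2) is attained at $M=1$, and $\delta_n(v)\asymp v^{s/d}$. For $v\ge v_n$, equating the two terms in (3.2) gives
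$$\delta_n(v)\asymp n^{-b(2s+d)/(2s+d+2bd)}\,v^{-1/p^*}.$$
The right side also bounds $\delta_n(v)$ from above, up to a constant, for $v\le v_n$.

If $p<p^*$, then $v^{1/p-1/p^*}\lambda(v)^3$ is bounded. Both suprema then have the order of their value at $v=1$, which is (a). If $p\ge p^*$, then $R_n(p)\asymp v_n^{1/p+s/d}$, which is (b). Finally, $p^*>1$ because $b/\xi<1$. □

**Proof of Theorem 3.3:** Write $\mathbb Gf=n^{-1}\sum_{t\le n}f(Z_t)-Ef(Z_0)$. Consider $N\ge2$ functions with $|f_i|\le1$ and $P(f_i\ne0)\le Cv$, and let $H\ge\log N$. We claim that
$$E\max_i|\mathbb Gf_i|\le C\min\big\{1,\ (v^{1-1/\xi}H/n)^{1/2}+(H/n)^{\xi/(1+\xi)}\big\}.\tag{A.8}$$
We may assume $H\le n$. By (F2), a sum of $k$ consecutive terms has variance at most
$$Ck\sum_{j\ge0}\min(v,\beta(j))\le Ckv^{1-1/\xi}.$$
Apply (F1) to alternate blocks of length $k$, and then Bernstein's inequality with a union bound. This bounds the left side of (A.8) by $C[(v^{1-1/\xi}H/n)^{1/2}+kH/n+\beta(k)]$. The choice $k=\lceil(n/H)^{1/(1+\xi)}\rceil$ proves the claim.

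Put $f_h=l(Z,\theta_o(X)+h(X))-l(Z,\theta_o(X))$. For $r\ge\varepsilon_n$, let
$$\mathcal K_r=\{h\in F^s(\bar B)-\theta_o:\|h\|_2\le r\}.$$
Fix $\zeta$ with $(1+1/\xi)/2<\zeta<1$. Consider the levels $\delta=ur$, where $u=2^j$, $j\in\mathbb Z$, and put $v=\min(1,u^{-2})$. For $u>1$ and $h\in\mathcal K_r$, we have $\int(|h|-\delta)_+\le r^2/\delta=v\delta$. So Theorem 2.2 covers $\mathcal K_r$ by $\exp(H)$ sets of diameter at most $C_0\delta$, where
$$H/n\le C\varepsilon_n^2u^{-2\gamma}\quad(u\le1),\qquad H/n\le C\varepsilon_n^2u^{-2\zeta}\quad(u>1).$$

Let $g$ be a fixed representative of a covering set containing $h$, and put $h_\delta=\mathrm{sign}(g)(|g|-2C_0\delta)_+$. Then $h_\delta$ lies between $0$ and $h$, is within $3C_0\delta$ of $h$, and vanishes where $|h|\le\delta$. Consequently
$$f_h=\sum_\delta(f_{h_\delta}-f_{h_{2\delta}}).$$
The term at level $\delta$ is bounded by $C\delta$ and is nonzero with probability at most $Cv$. The logarithm of the number of such terms obeys the bounds on $H$ above. If there is only one such term it is zero, since $0\in\mathcal K_r$. By (A.8),
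$$E\sup_{\mathcal K_r}|\mathbb Gf_h|\le Cr\varepsilon_n\Big[\sum_{u\le1}u^{1-\gamma}+\sum_{u>1}\big(u^{1/\xi-\zeta}+u^{1-2\zeta\xi/(1+\xi)}\big)\Big]\le Cr\varepsilon_n .$$

Summing over $r=2^j\varepsilon_n$, $j\ge0$, shows that, uniformly in $h$,
$$|\mathbb Gf_h|\le O_P(1)\,\varepsilon_n^{1/2}(\varepsilon_n+\|h\|_2)^{3/2}.$$
Passing from $F^s(\bar B)$ to $G_n$ costs $O(1/n)$. Young's inequality and the two curvature bounds now give, uniformly over $\theta\in G_n$,
$$-C\|\theta-\theta_o\|_2^2-O_P(\varepsilon_n^2)\le L_n(\theta)-L_n(\theta_o)\le-c\|\theta-\theta_o\|_2^2+O_P(\varepsilon_n^2).$$
Taking $\theta=\pi_n\theta_o$ in the lower bound shows that $\sup_{G_n}L_n=L_n(\theta_o)+O_P(\varepsilon_n^2)$. Both implications follow. □

**Proof of Theorem 4.1:** Fix $0<v\le1$ and $M\ge1$, and put
$$a=\min\{v^{s/d}M^{-1/2-s/d},\ \Delta(v,n/M)\}.$$
It suffices to prove the bound with $av^{1/p}$ in place of $R_n(p)$. Write $T(u)=q(vu)$.

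*Step 1: the targets.* Let $\Lambda=\lceil(M/v)^{1/d}\rceil$, and choose $N=\lfloor M\rfloor$ of the $\Lambda^d$ equal subcubes of $S$, with lower corners $x_i$. Their union $S_0$ has volume $v_0\in[2^{-d-1}v,v]$. Fix a nonzero smooth $\chi$ with $0\le\chi\le1$ and compact support in $(0,1)^d$. For $\omega\in\{\pm1\}^N$, put
$$\chi_\omega(x)=\sum_i\omega_i\chi(\Lambda(x-x_i)).$$
Take an integer $k>s+d/2$. The Cauchy–Schwarz inequality with weight $(1+|z|^2/\Lambda^2)^k$, followed by Plancherel's identity, gives
$$\int\langle z\rangle^s|\hat\chi_\omega(z)|\,dz\le C\Lambda^{s+d/2}\Big[\sum_{|\alpha|\le k}\Lambda^{-2|\alpha|}\|D^\alpha\chi_\omega\|_2^2\Big]^{1/2}\le C\Lambda^sN^{1/2}\le C/a.\tag{A.9}$$

*Step 2: dividing the signal among the quantiles.* We find $\tau:(0,1)\to[0,1]$ with
$$\int_0^1Q\tau=a/2,\qquad\frac{nv}M\int_0^1\tau^2/T\le1.\tag{A.10}$$
Since $\tau$ can be scaled down, it is enough to satisfy the second condition together with $\int Q\tau\ge\Delta(v,n/M)/2$.

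If $\tau=1$ satisfies the second condition, we are done, because $\Delta\le\int_0^1Q$. Otherwise, by continuity, there is $\rho>0$ for which $\tau=\min(1,\rho TQ)$ satisfies it with equality. As $TQ$ is nonincreasing, there is $w$ such that $\tau=1$ on $(0,w)$ and $\tau=\rho TQ$ on $(w,1)$. Then
$$\int_0^wQ\le\int Q\tau,\qquad\rho\int_w^1TQ^2\le\int Q\tau,\qquad\frac M{nv}=\int\frac{\tau^2}T\le\rho\int Q\tau .$$
Together these give $\Delta(v,n/M)\le2\int Q\tau$.

*Step 3: the process.* Let $0<\eta\le1/2$ be a small constant. Take a Poisson process of points $(t,x,u,e)\in\mathbb Z\times S_0\times(0,1)\times\{\pm1\}$ whose intensity, for each $t$ and $e$, is
$$\frac{dx\,du}{2T(u)}\cdot\frac{1+e\eta\tau(u)\chi_\omega(x)}2 .$$
A point is *active* at the times $t,\dots,t+T(u)-1$. The marks $(x,u)$ of the points active at a given time form a Poisson process with intensity $dx\,du/2$. Put $\pi_0=\frac12\exp(-v_0/2)$.

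If exactly one point is active at time $t$, set $(X_t,Y_t)=(x,eQ(u))$. Otherwise set $Y_t=0$, and draw $X_t$ independently from the density proportional to $1-\pi_01_{S_0}$.

This process is stationary. The first case contributes the density $\pi_01_{S_0}$ to the law of $X_t$, so $X_t$ is uniform. Also $P(|Y_t|>Q(w)\mid X_t)\le w$. The regression function is
$$\theta_\omega=\tfrac12\pi_0\eta a\chi_\omega .$$
By (A.9), it lies in $F^s(B)$ when $\eta$ is small.

To bound the mixing coefficient at lag $j\ge1$, let $\mathcal N$ be the set of points active at both times $0$ and $j$. All other points affect at most one of the past $\{Z_t:t\le0\}$ and the future $\{Z_t:t\ge j\}$. Replacing $\mathcal N$ by an independent copy in the construction of the future therefore preserves the law of the future and makes it independent of the past. So the coefficient is at most
$$2P(\mathcal N\ne\emptyset)\le v_0\int_0^1\frac{(T(u)-j)_+}{T(u)}\,du\le v\int_0^11\{vu<\beta(j)\}\,du\le\beta(j).$$
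Thus the process belongs to $\mathcal P(\beta,Q)$.

*Step 4: testing.* The sample is a function of the independent draws and of the points active at some time in $1,\dots,n$. Only the signs of these points have a law that depends on $\omega$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is therefore at most
$$C\eta^2\Lambda^{-d}\int_0^1\frac{n+T-1}{T}\,\tau^2\le C\eta^2\Big[\frac{nv}M\int_0^1\frac{\tau^2}T+1\Big]\le2C\eta^2,$$
by (A.10). For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$.

We finish with Assouad's argument (see Tsybakov, 2009). Give $\omega$ the uniform prior, and let $\hat\omega$ minimize $\|\hat\theta_n-\theta_{\hat\omega}\|_p$. Each coordinate of $\hat\omega$ is wrong with probability at least $1/4$. Hence at least $N/8$ coordinates are wrong with probability at least $1/8$. On that event,
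$$\|\hat\theta_n-\theta_\omega\|_p\ge\tfrac12\|\theta_{\hat\omega}-\theta_\omega\|_p\ge ca(N\Lambda^{-d})^{1/p}\ge c'av^{1/p}.\qquad\square$$
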